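# False Dissipativity Certificates from Linear–Radial Kernels: A Sharp Oversampling Bound in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Tang certify dissipativity from $n$ snapshots through a linear matrix inequality (LMI), whose unknown is a kernel quadratic form centered at the sampled states. We study what its feasibility can prove, for independent uniform snapshots in state dimension $d\ge2$. For every linear–Matérn kernel and every bounded dynamics with $f(x,u)\notin\{0,x\}$ almost everywhere, the LMI is *feasible for all supply rates* with probability tending to one. We then ask how far the method improves when only $m<n$ centers are kept. Order $m^2$ snapshots suffice to reject a system that is a fixed distance from dissipative. For integer Sobolev order, we construct a smooth system that requires order $m^{d/(d-1)}$. Hence, for these kernels in the plane, *quadratic oversampling is necessary and sufficient* in the worst case, with no logarithmic gap.

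## I. INTRODUCTION

A storage function certifies dissipativity [2] by satisfying one inequality at every state and input. Without a model, the inequality can be imposed only on recorded snapshots. The value of the resulting certificate then depends on whether the data could have refuted it.

Ye and Tang [1] seek the storage function among the positive semidefinite quadratic forms of a *linear–radial kernel* [3]. These are kernel sums of squares [4] that vanish at the equilibrium, and they have also been used for Lyapunov functions [5] and controller synthesis [6]. The LMI in [1] has one kernel center and one constraint per snapshot, and no bound on the norm of its unknown. Theorem 2 of [1] asserts that the fitted storage function violates dissipativity by an amount that vanishes as the sample grows.

Existing lower bounds for gain and dissipativity estimation concern input–output experiments, and arise from noise [7] or from covering a signal space [8], [9]. For sampled convex programs, scenario theory [10], [11] gives a sufficient sample size proportional to the number of unknowns, which is of order $m^2$ for $m$ centers. This is exact for fully supported programs [12], but it can be very loose for sums of squares. With the $m$ monomials up to a given degree as features, order $m$ samples suffice.

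The closest lower bounds are for ellipsoid fitting, where a positive semidefinite $m\times m$ matrix meets order $m^2$ constraints given by Gaussian or similar vectors [13], [14], and for testing sums of squares in many variables [15]. They use high-dimensional randomness. Our feature vectors instead lie on a surface of fixed dimension $d$.

The contributions are as follows, for $d\ge2$ and independent uniform snapshots.

1. The LMI of [1] is *asymptotically vacuous* for every Sobolev kernel that is analytic off the origin and every bounded system with $f(x,u)\notin\{0,x\}$ almost everywhere (Theorem 1). Thus the error bound of [1] fails as stated.
2. For Matérn kernels of integer Sobolev order, we construct a smooth system, far from dissipative, on which the LMI remains vacuous with only $m=Cn^{1-1/d}$ centers (Theorem 3).
3. For these kernels and $d=2$, the construction matches the scenario bound. When $C\log^2n\le m\le n/2$, the worst-case fraction of state–input pairs on which an accepted certificate fails is of order $1\wedge(m^2/n)$ (Corollary 2).

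Section II fixes the setting. Section III treats one center per snapshot, Section IV treats oversampling, and Section V concludes.

*Notations.* Positive constants $c,C$ may change between occurrences and never depend on $m,n,\epsilon$. The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$. The closed ball of radius $r$ about $0$ is $\mathbb B_r$, and $a\wedge b=\min\{a,b\}$. For polynomials, $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]^d$.

## II. PRELIMINARIES

Consider $x^+=f(x,u)$ on $\mathbb X\times\mathbb U$. We absorb the output map into the supply rate, which is then a Borel function $s(x,u)$.

### A. Dissipativity and Its Defect

The system is dissipative if some $v\ge0$ with $v(0)=0$ satisfies
$$v(f(x,u))-v(x)\le s(x,u)\tag{1}$$
on $\mathbb X\times\mathbb U$.

**Definition 1.** The *defect* $\operatorname{def}(f,s)$ is the infimum, over all Borel $v:\mathbb R^d\to\mathbb R$, of the volume fraction of $\mathbb X\times\mathbb U$ on which (1) fails.

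### B. Linear–Radial Kernel and the Sampled LMI

The following is assumed throughout.

**Assumption 1.**

(i) $\mathbb X\subset\mathbb R^d$, $d\ge2$, and $\mathbb U\subset\mathbb R^{d_u}$ are compact, have positive volume, and contain the origin. The map $f:\mathbb X\times\mathbb U\to\mathbb R^d$ is bounded and Borel.

(ii) The pairs $(x_i,u_i)$, $i\le n$, are independent and uniform, and $x_i^+=f(x_i,u_i)$.

(iii) The kernel is $\mathring\kappa(x,y)=(x^\top y)\kappa(x-y)$. The function $\kappa$ is continuous, radial, and real-analytic on $\mathbb R^d\setminus\{0\}$. Its Fourier transform lies between positive multiples of $(1+|\xi|^2)^{-\tau}$, for some $\tau>d/2$.

Condition (iii) holds for all Matérn kernels. The reproducing kernel Hilbert space $\mathcal H$ of $\mathring\kappa$ consists of the functions $\sum_kx^{(k)}g_k(x)$ with $g_k\in H^\tau(\mathbb R^d)$. Its squared norm is equivalent to the infimum of $\sum_k\|g_k\|_{H^\tau}^2$ over such representations [3]. Write $\phi_x=\mathring\kappa(x,\cdot)$.

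Take $x_1,\dots,x_m$ as centers, let $\mathcal V_m=\operatorname{span}\{\phi_{x_j}\}_{j\le m}$, and put
$$v_\Theta(x)=\sum_{j,l\le m}\Theta_{jl}\,\mathring\kappa(x,x_j)\,\mathring\kappa(x,x_l).$$
The sampled LMI is
$$\Theta\succeq0,\qquad v_\Theta(x_i^+)-v_\Theta(x_i)\le s_i\quad(i=1,\dots,n).\tag{2}$$
For $m=n$ and regression estimates $s_i$ of the supply, this is inequality (7) of [1].

**Definition 2.** The LMI (2) is *vacuous* if it is feasible for every $(s_i)\in\mathbb R^n$. By scaling, this means that some $\Theta\succeq0$ has $v_\Theta(x_i^+)<v_\Theta(x_i)$ for all $i$.

Let $\gamma=2\tau-d$. For a finite set $Y$, let $\pi(x|Y)$ be the squared distance from $\phi_x$ to $\operatorname{span}\{\phi_y\}_{y\in Y}$.

**Lemma 1.** (i) $c|x|^2(1\wedge\operatorname{dist}(x,Y))^\gamma\le\pi(x|Y)\le C|x|^2$.

(ii) The kernel matrix of any $N$ points of $\mathbb X$ has determinant at most $(CN^{-\gamma/d})^N$.

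*Proof.* (i) The upper bound follows from $\|\phi_x\|^2=\kappa(0)|x|^2$. For the lower bound, assume $x\neq0$ and $\delta=1\wedge\operatorname{dist}(x,Y)>0$. Fix a smooth bump $b$ supported in the open unit ball, with $b(0)=1$. The function $g(y)=(y^\top x/|x|)\,b((y-x)/\delta)$ vanishes on $Y$, equals $|x|$ at $x$, and has $\|g\|^2\le C\delta^{-\gamma}$. Now use $\pi(x|Y)\ge g(x)^2/\|g\|^2$.

(ii) Multiply $g\in\mathcal H$ by a fixed cutoff equal to one on $\mathbb X$, and expand it in a Fourier series on a large cube. By Cauchy–Schwarz, the $k$ lowest modes approximate $g$ on $\mathbb X$ within $Ck^{-\gamma/(2d)}\|g\|$. Hence all $\phi_x$, $x\in\mathbb X$, lie within $Ck^{-\gamma/(2d)}$ of one subspace of dimension at most $k$.

The decreasing eigenvalues of the kernel matrix therefore satisfy $\sum_{j>k}\lambda_j\le CNk^{-\gamma/d}$, as well as $\lambda_1\le CN$. Thus $\lambda_j\le CNj^{-1-\gamma/d}$. Multiply these bounds and use $N!\ge(N/e)^N$. ∎

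In particular, distinct nonzero points have an invertible kernel matrix.

### C. Three Quoted Results

**(F1)** *Efron–Stein inequality* [16]. Let $L,L_1,\dots,L_n$ be square-integrable functions of $n$ independent variables, where $L_i$ does not depend on the $i$-th. Then $\operatorname{Var}L\le\sum_i\mathbb E(L-L_i)^2$.

**(F2)** *Net theorem* [17]. For each $a\in(0,1)$ there is $c_a>0$ with the following property. Fix a ball $B$ and a linear space $\mathcal E$ of polynomials with $\dim\mathcal E+1\le c_am$. With probability at least $1-2e^{-c_am}$, an i.i.d. sample of size $m$ meets every set $\{y\in B:p(y)>t\}$, $p\in\mathcal E$, $t\in\mathbb R$, of probability at least $a$. (These sets have VC dimension at most $\dim\mathcal E+1$.)

**(F3)** *Remez inequality* [18]. If a polynomial $p$ of degree at most $q$ satisfies $|p|\le t$ on half the volume of a ball in $\mathbb R^d$, then $|p|\le(8d)^qt$ on that ball.

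## III. VACUITY WITH ONE CENTER PER SNAPSHOT

In this section $m=n$. Define
$$G=[\mathring\kappa(x_i,x_j)],\qquad F=[\mathring\kappa(x_i,x_j^+)],\qquad A=F^\top G^{-1}.$$
The matrix $A$ is the empirical Koopman matrix: it maps the values of $g\in\mathcal V_n$ at the $x_i$ to its values at the $x_i^+$.

### A. A Determinant Criterion

**Lemma 2.** If $A_{ij}\ne0$ for all $i\ne j$ and $|\det A|<1$, then (2) is vacuous.

*Proof.* With $M=G\Theta G$, the left sides of (2) form the vector $\operatorname{diag}(AMA^\top-M)$. Suppose that the convex cone of these vectors, over $M\succeq0$, misses the open negative orthant. Separation gives a nonzero diagonal $\Lambda\succeq0$ with
$$A^\top\Lambda A\succeq\Lambda.\tag{3}$$
Let $I=\{i:\Lambda_{ii}>0\}$. By (3), the space $\{g:(Ag)_I=0\}$ is contained in $\{g:g_I=0\}$. The first has dimension at least $n-|I|$, so the two coincide. Thus $A_{ij}=0$ for $i\in I$, $j\notin I$, which forces $|I|=n$. Taking determinants in (3) now gives $|\det A|\ge1$, a contradiction. ∎

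**Lemma 3.** If $f(x,u)\notin\{0,x\}$ almost everywhere, then almost surely $A_{ij}\ne0$ for all $i\ne j$.

*Proof.* Condition on the $i$-th snapshot. The entry $A_{ij}$ is the value at $x_i^+$ of the element of $\mathcal V_n$ that equals one at $x_j$ and zero at the other centers. It is a real-analytic function of $(x_l)_{l\ne i}$ on the configurations of distinct points in $\mathbb R^d\setminus\{0,x_i,x_i^+\}$. This set is connected because $d\ge2$.

As $x_j\to x_i^+$, the kernel matrix has an invertible limit, and $A_{ij}\to1$. The function is therefore not identically zero, and its zero set is null. ∎

### B. The Determinant Is Less Than One

**Lemma 4.** If $f(x,u)\ne x$ almost everywhere, then $\mathbb P(|\det A|<1)\to1$.

*Proof.* Let
$$L=\log\det G=\sum_i\log\pi(x_i|x_1,\dots,x_{i-1}).$$
For uniform $x$ and fixed $Y$ with $|Y|\le n$, we have $\mathbb P(\operatorname{dist}(x,Y\cup\{0\})\le t)\le Cnt^d$. Lemma 1(i) then gives $\mathbb E\log^2\pi(x|Y)\le C\log^2n$. Hence $|\mathbb EL|\le Cn\log n$.

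Deleting $x_i$ changes $L$ by $\log\pi(x_i|\{x_j\}_{j\ne i})$, so (F1) gives $\operatorname{Var}L\le Cn\log^2n$. With probability tending to one,
$$|L-\mathbb EL|\le n^{2/3},\qquad L\ge-Cn\log n.\tag{4}$$
Let $\mu$ and $\mu^+$ be the laws of $x_1$ and $x_1^+$.

*Case 1: $\mu^+\ne\mu$.* By regularity of measures, there are a compact set $E$ and an open set $O\supset E$ with $\mu(E)>\mu^+(O)$. Let $N=\#\{i:x_i\in E\}$. For a fixed $\eta>0$, with probability tending to one, at most $N-\eta n$ successors lie in $O$.

Fix an integer $q$. For $x_j^+\notin O$, the functions $\mathring\kappa(\cdot,x_j^+)$ have uniformly bounded derivatives of order $q$ near $E$. Take their Taylor polynomials of degree less than $q$ on a grid of side $C_qn^{-1/d}$. For suitable $C_q$, this approximates them on $E$ within $C_q'n^{-q/d}$ from one space of dimension at most $\eta n/2$.

After this replacement, the $N$ rows of $F$ with $x_i\in E$ have rank at most $N-\eta n/2$. So at least $\eta n/2$ singular values of $F$ are at most $C_q'n^{1-q/d}$. All are at most $Cn$, and hence
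$$\log|\det F|\le n\log(C_q''n)-\frac{\eta q}{2d}\,n\log n.$$
For a large fixed $q$, comparison with (4) gives $|\det F|<\det G$ for large $n$.

*Case 2: $\mu^+=\mu$.* Let $G^+$ be the kernel matrix of the successors. Then $L^+=\log\det G^+$ has the law of $L$, so $L^+-L\le2n^{2/3}$ with probability tending to one.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\phi_{x_i^+}\}$, and let $Q$ be the compression of $I-\Pi$ to $\mathcal V_n$. The vectors $\Pi\phi_{x_i}$ have Gram matrix $F(G^+)^{-1}F^\top$. Since $0\preceq Q\preceq I$,
$$(\det A)^2=e^{L^+-L}\det(I-Q)\le\exp(2n^{2/3}-\operatorname{tr}Q).\tag{5}$$

Set $\eta=1/\log n$. Let $J$ consist of those $i$ for which $|x_i|\ge\eta$ and $x_i$ is at distance at least $\eta n^{-1/d}$ from all other sampled states and all successors. Then
$$\mathbb P(i\notin J)\le C\eta^d+\mathbb P(|x_1^+-x_1|<n^{-1/d})\to0.$$
By Markov's inequality, $|J|\ge n/2$ with probability tending to one.

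Let $Q_J$ be the compression of $Q$ to $\operatorname{span}\{\phi_{x_i}\}_{i\in J}$. Its determinant is the Gram determinant of $\{(I-\Pi)\phi_{x_i}\}_{i\in J}$ divided by that of $\{\phi_{x_i}\}_{i\in J}$. Apply Lemma 1(i) to each Gram–Schmidt step in the numerator and Lemma 1(ii) to the denominator. This gives $\det Q_J\ge(c\eta^{2+\gamma})^{|J|}$. By the arithmetic–geometric mean inequality,
$$\operatorname{tr}Q\ge\operatorname{tr}Q_J\ge cn/(\log n)^{2+\gamma}.$$
Thus the right side of (5) tends to zero. ∎

Lemmas 2–4 prove our first main result.

**Theorem 1 (Vacuity).** Under Assumption 1, suppose that $f(x,u)\notin\{0,x\}$ almost everywhere. Then (2) with $m=n$ is vacuous with probability tending to one.

The condition $f\ne x$ is necessary, because a stationary snapshot imposes $0\le s_i$. The condition $f\neq0$ follows from the nonsingular Jacobian assumed in [1].

### C. Consequences for Generalization

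**Corollary 1.** Under the conditions of Theorem 1, the following hold with probability tending to one, however the $s_i$ are estimated.

(i) If $f(x_*,u_*)=x_*$ and $s(x_*,u_*)<0$, then (2) is feasible and every solution violates (1) at $(x_*,u_*)$ by $|s(x_*,u_*)|$.

(ii) If $f(0,u_0)\ne0$, then the violation at $(0,u_0)$ is unbounded over the solutions of (2), even if the system is dissipative.

*Proof.* Part (i) is immediate. For (ii), the strict inequalities in Definition 2 survive the addition of a small multiple of $I$, so we may take $\Theta\succ0$. By analyticity, $\mathring\kappa(f(0,u_0),x_1)\ne0$ almost surely. Hence $v_\Theta(f(0,u_0))>0=v_\Theta(0)$, and all large multiples of $\Theta$ are feasible. ∎

**Remark 1.** Take $x^+=(x+u\,e_1)/2$ on $\mathbb B_1\times[-1,1]$, with $e_1$ the first basis vector, $y=x^{(1)}$, and $s=u^2/4-y^2$. This system meets the assumptions of [1, Theorem 2]. Its gain is one, but the LMI certifies gain $1/2$, and every solution has violation $3/16$ at $(e_1/2,1/2)$. The proof in [1] treats the Hölder modulus of the fitted form as a constant, whereas that modulus depends on $\Theta$.

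## IV. OVERSAMPLING AND ITS LOWER BOUND

We now keep $m<n$ centers and ask when (2) rejects a system of positive defect.

### A. The Scenario Bound

The upper bound is the standard support-constraint argument [10], [11], included for comparison.

**Theorem 2.** Let $s_i=s(x_i,u_i)$ and $\operatorname{def}(f,s)\ge\epsilon>0$. Put $N=\lceil(m^2+m+2)/\epsilon\rceil$. Then (2) is feasible with probability at most $2^{-\lfloor(n-m)/N\rfloor}$.

*Proof.* Condition on the first $m$ snapshots, and let $D=m(m+1)/2$. Consider $N+1$ fresh constraints. Call one *essential* if deleting it lowers the least Frobenius norm of a feasible $\Theta\succeq0$, taken as infinite when none exists.

At most $D+1$ constraints are essential. Indeed, if any is essential, choose a ball about zero that contains a solution after each essential deletion but no solution of the full problem. By Helly's theorem, some $D+1$ constraints already have no positive semidefinite solution in this ball. They must include every essential constraint.

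If the first $N$ constraints are feasible, their unique least-norm solution violates the last with probability at least $\epsilon$, making it essential. By exchangeability, $N$ constraints are feasible with probability at most $(D+1)/(\epsilon(N+1))\le1/2$. Apply this to disjoint blocks of snapshots. ∎

For the lower bound, let $\Gamma_\tau$ be the Matérn function with Fourier transform $(1+|\xi|^2)^{-\tau}$.

**Assumption 2.** $\mathbb X=\mathbb B_1$, $\mathbb U=[-1,1]$, and $\kappa=\Gamma_\tau$ with an integer $\tau>d/2$.

This assumption holds for the rest of the section. It implies $(1-\Delta)^\tau\kappa=0$ off the origin.

The construction rests on a difference of dimensions. Solutions of this equation have only $O(k^{d-1})$ independent Taylor coefficients up to degree $k$, so that many centers approximate them. Their *products* generate order $k^d$ independent polynomials.

### B. Approximation Away from the Centers

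Exponential accuracy is familiar from the method of fundamental solutions [19]. We need it for random centers, without a logarithmic loss. Put $K=m^{1/(d-1)}$.

**Lemma 5.** Fix $\delta\in(0,1/2)$. With probability at least $1-Ce^{-cm}$, there is a Borel map $y\mapsto g_y$ from $\mathbb B_{1/2}$ to $\mathcal V_m$, taking finitely many values, such that
$$|\mathring\kappa(x,y)-g_y(x)|\le Ce^{-cK}\qquad(x\in\mathbb X,\ |x-y|\ge\delta).$$

*Proof.* We may assume that $m$ is large. By compactness, there is $a\in(0,\delta/2)$ such that $\kappa$ extends holomorphically, with a uniform bound, to the complex ball of radius $a$ about each point of $\{\delta/2\le|x|\le2\}$. Cover $\mathbb B_{1/2}$ by finitely many balls of radius $a/(16d)$ centered in it. Fix one such ball $B$, with center $y_0$, and let $Z=\{x\in\mathbb X:|x-y_0|\ge\delta/2\}$.

By Hahn–Banach, the distance in $C(Z)$ from $\mathring\kappa(\cdot,y)$ to $\mathcal V_m$ is the supremum of $|\Phi(y)|$ over the functions
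$$\Phi(y)=\sum_{k=1}^dy^{(k)}\Psi_k(y),\qquad\Psi_k(y)=\int_Zx^{(k)}\kappa(x-y)\,d\nu(x),$$
where $\nu$ has total variation at most one and $\Phi$ vanishes at all centers.

Each $\Psi_k$ solves $(1-\Delta)^\tau\Psi_k=0$ near $y_0$. This equation expresses every derivative of order at most $q$ through those of order at most $q$ that involve the last variable fewer than $2\tau$ times. So the Taylor polynomials of degree $q$ at $y_0$ lie in a fixed space of dimension at most $2\tau(q+1)^{d-1}$.

By Cauchy's estimates, $\Phi$ is therefore within $t=C(16d)^{-q}$ on $B$ of a polynomial $p$ of degree at most $q+1$. This $p$ lies in a deterministic space $\mathcal E$ of dimension at most $2\tau d(q+1)^{d-1}$.

Take $q=\lfloor cK\rfloor$ with $c$ small. Neither $\{y\in B:p>t\}$ nor $\{y\in B:-p>t\}$ contains a center. By (F2), outside an event of probability $Ce^{-cm}$ that does not depend on $\nu$, each has at most a quarter of the volume of $B$. Then (F3) gives
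$$\sup_B|\Phi|\le t+(8d)^{q+1}t\le C2^{-q}.$$
Take a union bound over the covering. By uniform continuity of $\mathring\kappa$, the approximants for a sufficiently fine finite net in each ball serve for all $y$. ∎

### C. Polynomials as Quadratic Forms

Fourier transformation gives $x\,\Gamma_\tau(x)=-2\tau\nabla\Gamma_{\tau+1}(x)$. Since $x^\top y=|x|^2-x^\top(x-y)$, every Schwartz function $\omega$ satisfies
$$\int\mathring\kappa(x,y)\,(1-\Delta)^{\tau+1}\omega(y)\,dy=|x|^2(1-\Delta)\omega(x)+2\tau\,x^\top\nabla\omega(x).\tag{6}$$

Let $\Omega=\{1/8\le|y|\le1/4\}$ and $\psi_x=\mathring\kappa(x,\cdot)|_\Omega\in L^2(\Omega)$. The next lemma is a quantitative relative of Calderón's observation that products of harmonic functions span a dense set [20].

**Lemma 6.** Let $w$ be a real polynomial of degree at most $k$ without constant or linear terms. There is a self-adjoint operator $T$ on $L^2(\Omega)$ with $\|T\|\le C^k\|w\|_\infty$ and
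$$w(x)=\langle\psi_x,T\psi_x\rangle\qquad(|x|\le1/8).$$

*Proof.* Fix orthonormal vectors $e,e'$ and put $z=e^\top x+\mathrm i\,e'^\top x$. For $j\ge1$, termwise differentiation shows that
$$\omega_j(x)=\frac{z^j}{j}\sum_{l\ge0}\frac{j!}{l!\,(j+l)!}\Big(\frac{|z|^2}{4}\Big)^l$$
solves $\Delta\omega_j=\omega_j$. Also $|\omega_j|\le C2^{-j}$ on $\mathbb B_{1/2}$.

Let $\chi$ be a smooth cutoff equal to one on $\mathbb B_{1/8}$ and supported in $\mathbb B_{1/4}$. Then $\sigma_j=(2\tau)^{-1}(1-\Delta)^{\tau+1}(\chi\omega_j)$ is supported in $\Omega$. Interior elliptic estimates give $\|\sigma_j\|_{L^2}\le C2^{-j}$. By (6), on $\mathbb B_{1/8}$,
$$p_j(x):=\int_\Omega\psi_x\sigma_j=z^j\Big(1+\sum_{l\ge1}a_{jl}|z|^{2l}\Big),\qquad0\le a_{jl}\le(1+2l)4^{-l}\le1.$$

Consider the Banach space of series $\sum_{j+l\ge2}c_{jl}z^j\bar z^l$ with norm $\sum|c_{jl}|2^{-j-l}$. Define a linear map $S$ on it by
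$$z^j\bar z^l\mapsto p_j\bar p_l\ \ (j,l\ge1),\qquad z^j\mapsto p_1p_{j-1},\qquad\bar z^l\mapsto\bar p_1\bar p_{l-1}.$$
The coefficient bounds give $\|S-I\|\le(4/3)^2-1=7/9$. Hence $\|S^{-1}\|\le9/2$.

For $q\ge2$, the polynomial $(e^\top x)^q=2^{-q}(z+\bar z)^q$ has norm at most one. It therefore equals $\sum c_{jl}S(z^j\bar z^l)$ with $\sum|c_{jl}|2^{-j-l}\le9/2$. Each $S(z^j\bar z^l)$ has the form $\iint\psi_x(y)\psi_x(y')t(y,y')\,dy\,dy'$ with $\|t\|_{L^2}\le C2^{-j-l}$. Sum these integral kernels and take the real symmetric part. This represents $(e^\top x)^q$ with $\|T\|\le C$.

For a monomial of degree $q$, use independent random signs $\zeta_t$ and the polarization identity
$$x^{(i_1)}\cdots x^{(i_q)}=\frac1{q!}\,\mathbb E\Big[\zeta_1\cdots\zeta_q\Big(\sum_t\zeta_tx^{(i_t)}\Big)^q\Big].$$
This gives a representation with $\|T\|\le Cq^q/q!\le C^q$. Finally, expansion in Chebyshev polynomials bounds the sum of the absolute coefficients of $w$ by $C^k\|w\|_\infty$. ∎

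### D. The System

The operator $T$ need not be positive. Adding a multiple of the identity corrects this, and adds to $w$ a multiple of $v_0(x)=\|\psi_x\|^2$. A similar perturbation of the identity is used in ellipsoid fitting [13]. We choose dynamics along which $v_0$ never increases.

The function $v_0$ is radial. Along a ray it has the form $t^2a(t)$, with $a$ smooth near zero and $a(0)>0$. So there are $r\in(0,1/64]$ and $c_0>0$ such that
$$v_0(x)-v_0(x')\ge c_0(|x|^2-|x'|^2)\qquad(|x'|\le|x|\le4r).\tag{7}$$

Fix a smooth $\alpha:[0,1]\to[0,r]$ with $0<\alpha'\le1$ and $\alpha(t)=t$ for $t\le r/2$. Fix a smooth $\beta:\mathbb R\to[1/2,1]$ equal to $1$ on $[-1/2,1/2]$ and to $1/2$ outside $(-1,1)$. Let $R_u$ rotate the first two coordinates by the angle $u$. For $\epsilon\in(0,1]$, define
$$f_\epsilon(x,u)=\beta(u/\epsilon)\,\frac{\alpha(|x|)}{|x|}\,R_ux.\tag{8}$$

This is a saturated oscillator whose input sets the rotation angle. It is $C^\infty$, fixes the origin, and is injective in $x$ with $\det\mathrm D_xf_\epsilon\ge c$. Moreover,
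$$|f_\epsilon(x,u)|\le|x|\wedge r,\qquad|f_\epsilon(x,u)|\le|x|/2\ \text{ if }|u|\ge\epsilon.\tag{9}$$
Call a snapshot *critical* if $|u_i|<\epsilon$, and put
$$k=(\epsilon n)^{1/d}+\log^2n.$$

The next proof divides a random set into separated classes and multiplies their interpolants. The multiplication follows Kahane's treatment of unions of separated sets [21].

**Lemma 7.** For system (8), with probability at least $1-C/n$, all $|x_i|\ge1/n$ and there is a polynomial $w$ without constant or linear terms such that
$$\deg w\le Ck,\qquad\|w\|_\infty\le e^{C\log^2n},$$
and $w(x_i)=1$, $w(x_i^+)=0$ for every critical $i$.

*Proof.* Let $P$ be the set of states and successors of the critical snapshots.

*Step 1: minimum distance.* Given $u_i$, both $x_i$ and $x_i^+$ have densities bounded by $C$. Let $\bar x_i$ denote the first two coordinates of $x_i$. Then $|x_i^+-x_i|\ge|\bar x_i|\,|\sin u_i|$. Union bounds show that, with probability at least $1-C/n$, all $|\bar x_i|\ge1/n$, all $|\sin u_i|\ge n^{-2}$, and the $2n$ states and successors are $n^{-3}$-separated.

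*Step 2: division into classes.* Consider the tree of dyadic subcubes of $[-1,1]^d$, down to a level $J$ with $C_1k\le2^J<2C_1k$. There are at most $2^{2^da}$ subtrees that contain the root and have $a$ nodes, as one sees by recording which children of each node are present.

Fix such a subtree, and let $N$ count the points of $P$ in its level-$J$ cubes. Each snapshot contributes at most two points, and contributes any with probability at most $C\epsilon a2^{-Jd}$. For $\lambda=2^d+2$ and a large constant $C_1$,
$$\mathbb Ee^{\lambda N}\le\exp(Cn\epsilon a2^{-Jd}e^{2\lambda})\le e^a.$$
Set $b=\lceil\log n\rceil$. The probability that some subtree has $N>a+b$ is at most
$$\sum_{a\ge1}2^{2^da}e^{a}e^{-\lambda(a+b)}\le1/n.$$

Exclude this event, and join each point of $P$ to the cubes containing it. The neighbors of any nonempty $P'\subset P$ form a subtree with at least $|P'|-b$ nodes. By Hall's theorem, all but $b$ points can be assigned to distinct cubes containing them.

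Group the assigned points by the level of their cube and the parities of its $d$ grid indices. A class at level $j$ is $2^{1-j}$-separated. Make each unassigned point its own class, with separation $1$. We obtain $O(\log n)$ classes, whose separations $h\le2$ satisfy
$$\sum_{\text{classes}}1/h\le Ck.\tag{10}$$

*Step 3: one separated set.* Let $Y\subset[-1,1]^d$ be $h$-separated. For odd $q$, define the polynomials
$$\varphi(t)=\frac{2\sin(q\arcsin(t/2))}{qt},\qquad\Xi(x)=\prod_{l=1}^d\varphi(x^{(l)})^{d+1}.$$
We have $\varphi(0)=1$ and $|\varphi(t)|\le1\wedge\frac{2}{q|t|}$ on $[-2,2]$. Summing over shells gives
$$\sum_{y'\in Y\setminus\{y\}}|\Xi(y-y')|\le C(qh)^{-d-1}\le1/2$$
for a suitable $q\le C/h$. The symmetric matrix $[\Xi(y-y')]$ thus has an inverse of $\ell^1$ operator norm at most $2$. So each $y\in Y$ has a polynomial of degree at most $C/h$ and norm at most $2$ that equals one at $y$ and zero on the rest of $Y$.

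*Step 4: multiplication.* Fix a critical $x_i$ and a class $Y$ with separation $h$. At most one $y\in Y$ lies at distance less than $h/2$ from $x_i$. Remove it if present, insert $x_i$, and apply Step 3 at $x_i$ with separation $h/2$. If a point $y\ne x_i$ was removed, multiply by $|x-y|^2/|x_i-y|^2$. The result equals one at $x_i$ and zero on $Y\setminus\{x_i\}$. It has degree at most $C/h$ and norm at most $Cn^6$.

The product $w_i$ over all classes equals one at $x_i$ and zero on $P\setminus\{x_i\}$. By (10), it has degree at most $Ck$, and its norm is at most $e^{C\log^2n}$. Take $w(x)=\sum_{i\text{ critical}}|x|^2w_i(x)/|x_i|^2$. ∎

### E. The Lower Bound

**Theorem 3 (Vacuity under oversampling).** Under Assumptions 1 and 2, there are $c,C>0$, depending only on $d$ and $\tau$, such that system (8) has the following properties for every $\epsilon\in(0,1]$.

(i) For the supply rate $s=u^2-|x|^2$, we have $\operatorname{def}(f_\epsilon,s)\ge c\epsilon$.

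(ii) The LMI (2) is vacuous with probability at least $1-C/n$ whenever
$$n\ge m\ge C\big((\epsilon n)^{1/d}+\log^2n\big)^{d-1}.\tag{11}$$

*Proof.* (i) On the set $\{r/4\le|x|\le r/2,\ |u|\le\epsilon r/8\}$, we have $f_\epsilon=R_ux$ and $s<0$. The map $(x,u)\mapsto(R_ux,-u)$ is a volume-preserving involution of this set. For any $v$, the left sides of (1) at paired points sum to zero. Hence (1) fails on at least half of the set.

(ii) We may assume that $n$ is large. Work on the events of Lemma 7 and of Lemma 5 with $\delta=r$. By (11), their intersection has probability at least $1-C/n$. Let $w$ be the polynomial of Lemma 7 and $T$ its operator from Lemma 6. Since $\log^2n\le k$, we can choose $M\le e^{Ck}$ with
$$M\ge\|T\|,\qquad\tfrac34c_0Mn^{-2}\ge2\|w\|_\infty+1.\tag{12}$$

We also need a function that is large on the outer states. Let $\chi_1$ be smooth, equal to zero on $\mathbb B_{2r}$ and to one outside $\mathbb B_{3r}$. Since $(1-\Delta)\Gamma_1=0$ off the origin, the function $\sigma=(1-\Delta)^{\tau+1}(\chi_1\Gamma_1)$ is supported in $\{2r\le|y|\le3r\}$. By (6),
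$$g(x)=\int\mathring\kappa(x,y)\sigma(y)\,dy$$
vanishes on $\mathbb B_r$ and equals $2\tau x^\top\nabla\Gamma_1(x)<0$ for $|x|\ge4r$. Rescale $\sigma$ so that $|g|\ge2$ on $\{4r\le|x|\le1\}$.

Using Lemma 5, define $\tilde g=\int g_y\,\sigma(y)\,dy\in\mathcal V_m$, and $\tilde\psi_x(y)=g_y(x)$ for $y\in\Omega$. With $\eta=Ce^{-cK}\le1/2$, we have
$$\|\tilde\psi_x-\psi_x\|\le\eta\ \text{ on }\mathbb B_{4r},\qquad|\tilde g|\le\eta\ \text{ on }\mathbb B_r,\qquad|\tilde g|\ge1\ \text{ on }\mathbb X\setminus\mathbb B_{4r}.$$
Let $b=1+\max_{|x|\le r}\|\psi_x\|$, and set
$$v(x)=\langle\tilde\psi_x,(MI+T)\tilde\psi_x\rangle+4b^2M\,\tilde g(x)^2.$$
Both $\tilde\psi_x$ and $\tilde g(x)$ are linear in $(\mathring\kappa(x,x_j))_{j\le m}$, and $MI+T\succeq0$. Thus $v=v_\Theta$ for some $\Theta\succeq0$. It remains to check that $v$ decreases on every snapshot. Recall from (9) that $x_i^+\in\mathbb B_r$.

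If $|x_i|>4r$, then $v(x_i)\ge4b^2M$, whereas $v(x_i^+)\le2b^2M+4b^2M\eta^2\le3b^2M$.

If $|x_i|\le4r$, then Lemma 6 and (7) give
$$v(x_i)-v(x_i^+)\ge c_0M(|x_i|^2-|x_i^+|^2)+w(x_i)-w(x_i^+)-CM\eta.$$
For a critical snapshot, the first term is nonnegative and $w(x_i)-w(x_i^+)=1$. For any other snapshot, (9) and (12) make the first term at least $2\|w\|_\infty+1$. In both cases,
$$v(x_i)-v(x_i^+)\ge1-Ce^{Ck-cK}.$$
This is positive when the constant in (11) is large enough. ∎

Taking $\epsilon=1$ gives one fixed smooth system, of positive defect, on which the LMI is vacuous with high probability for all $m\le n\le cm^{d/(d-1)}$. In the plane, this matches Theorem 2.

**Corollary 2 (Sharp bound in the plane).** Let Assumptions 1 and 2 hold with $d=2$, and let $s_i=s(x_i,u_i)$ and $C\log^2n\le m\le n/2$.

(i) For $\delta\in(0,1)$, every system and supply rate with defect at least $Cm^2\log(2/\delta)/n$ make (2) infeasible with probability at least $1-\delta$.

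(ii) Some system of the form (8), with $s=u^2-|x|^2$, has defect at least $c\,(1\wedge(m^2/n))$ and makes (2) feasible with probability at least $1-C/n$.

*Proof.* For (i), use $N\le5m^2/\epsilon$ in Theorem 2. For (ii), take $\epsilon=1\wedge(cm^2/n)$ in Theorem 3. ∎

**Remark 2.** In (ii), *every* solution violates (1) on a fraction at least $c\,(1\wedge(m^2/n))$ of the state–input region. No objective function or finite penalty can improve this. Since the LMI is vacuous, neither can a safety margin subtracted from the $s_i$.

**Remark 3.** For the $m$ monomials up to a given degree, the products span a space of dimension at most $2^dm$. Running the proof of Theorem 2 in that space, without the positivity constraint, shows that $O(m/\epsilon)$ snapshots suffice. The quadratic cost is therefore due to the kernel features.

## V. CONCLUSIONS

For Matérn kernels and independent uniform snapshots in dimension at least two, the dissipativity LMI with one center per snapshot eventually accepts every supply rate, provided that $f(x,u)\notin\{0,x\}$ almost everywhere. Discarding centers restores its ability to reject. For integer Sobolev order in the plane, the number of centers that can safely be kept is of order $\sqrt n$ in the worst case.

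For $d\ge3$, we locate the oversampling exponent only between $d/(d-1)$ and $2$. Compactly supported kernels and data collected along trajectories are not covered.

The results concern exact feasibility. False certificates may have very large norms, so a floating-point solver need not find them, and we make no claim against the particular minimizers computed in [1]. A general guarantee with more centers needs a further hypothesis, such as a bound on the norm of the fitted operator.
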